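# A Statistical Query Threshold for Learning DNF under Persistent Noise of Variable Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Shamir and Shwartzman used second order statistical queries (SQs) to learn DNF under the uniform distribution, despite persistent classification noise of constant rate. We show that their approach cannot in general accommodate an unknown rate which varies from point to point, even within an arbitrarily narrow fixed interval.

For $s$-term DNF on $n$ variables and error $1/s$, polynomial time suffices when $s\le 2^{c\sqrt n}$ for a small constant $c$. Our main result is that for $2^{\sqrt n\log^3n}\le s\le 2^{n/2}$ an SQ learner needs $\exp(n^{\omega(1)})$ queries. This holds for SQs of any order polynomial in $n$, with tolerance $1/\mathrm{poly}(s)$, taken over any distributions on tuples whose chance of collision is negligible in $s$. At $s=2^{n^{1/2+\delta}}$ the bound is doubly exponential in a power of $n$. The proof rests on two constructions:

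(1) A small family of shallow decision trees which isolates a point in every small subset of a linear code of high rate.

(2) A random DNF and rate function for which the whole table of noisy labels is exactly $R$-wise independent, with $R$ very large.

For majorities of parities, which the Harmonic Sieve also learns, we obtain an exponential SQ lower bound already at polynomial size and inverse polynomial error.

*Key words:* Statistical Query, Membership Query, Persistent Noise, Massart Noise, Disjunctive Normal Form

## 1 Introduction

How much must a learner know about the noise in order to remove it? If a membership query gets a freshly corrupted answer each time it is asked, a bound below $1/2$ on the noise rate is enough, since the learner can repeat the query and take a vote. Under *persistent* noise [12] each label is corrupted once and for all. The learner must then combine labels of different points, and the way the rate changes between those points may matter.

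Jackson, Shamir and Shwartzman [15] gave a general method for persistent noise. One rewrites a membership query algorithm so that it only estimates expectations over random pairs of labeled points, and corrects each expectation for the bias of the noise. The two points of a pair may be correlated in any way, provided different pairs seldom collide. The method applies to Jackson's Harmonic Sieve [14], and learns $s$-term DNF to error $\epsilon$ under the uniform distribution. The result is stated in [15] for polynomial size. However, the cost is polynomial in $n$, $s$ and $1/\epsilon$ and collisions are exponentially rare, so the analysis covers all $s/\epsilon\le 2^{cn}$ for a small constant $c$.

It is noted in [15, Section 3] that the correction can follow a known variable rate $\eta(x)$, and that an unknown one poses a difficulty for efficient learning. Such noise is now named after Massart [21]. It presents no obstacle to sample complexity: if the rates are bounded away from $1/2$, polynomially many random labels determine the target to error $\epsilon$.

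We prove that the difficulty cannot be overcome within the method, and we find where it begins. Our lower bounds allow the learner much more than is used in [15]. It may take expectations over long tuples, choose their distributions adaptively, read many individual labels, and compute without limit. It may also know every $\eta(x)$ to within an arbitrarily small constant. We show that if

$$\log s\cdot\log(1/\epsilon)\ \ge\ C\,n\log^3 n\,\log^2R, \tag{1.1}$$

then SQs of order $r$ with rare collisions must number about $\epsilon\,2^{R/2r}$ (Theorem 5.1). In the other direction, a short combination of known tools gives a polynomial time learner when $\log(s/\epsilon)\log(1/\epsilon)\le cn$. Thus for $\epsilon=1/s$, statistical queries reach size $2^{\Theta(n)}$ under a constant rate, but only $2^{\tilde\Theta(\sqrt n)}$ under an unknown variable rate. For majorities of parities the method fails already at polynomial size (Theorem 5.2). These bounds use no complexity assumption. They concern statistical learners, and we do not claim them for all efficient algorithms.

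Further DNF learners for persistent noise of constant rate were given by Bshouty and Feldman [2] and by Feldman [7]. The closest lower bounds for Massart noise are those of Chen, Koehler, Moitra and Yau [3], Diakonikolas and Kane [5], Diakonikolas et al. [6], and Nasser and Tiegel [23]. They concern halfspaces and SQs to passively drawn examples. We borrow from this line of work the idea of choosing the rates so that low moments of the labels vanish. Lower bounds for SQs of higher order are known for tuples of independent examples [9], and for pairs generated by attribute noise [24]. Lange and Qiao [19] prove lower bounds for statistical membership query algorithms in testable learning. We know of no earlier superpolynomial lower bound for Massart noise under the uniform distribution in which the learner chooses the correlations among its query points.

That choice is the main obstacle, since the construction must withstand *every* configuration of query points. Siegel [25] showed how to get bounded independence from random tables, if every small set of points has a member which reads a table entry of its own; see also [4]. We need this property when the entries are addressed by shallow decision trees, so that the target remains a small DNF.

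Section 2 defines the model. Section 3 reduces lower bounds to the construction of "hidden sets". Section 4 builds the decision trees. In Section 5 we treat DNF and majorities of parities.

## 2 Statistical queries, variable noise rate

Let $X=\{0,1\}^n$, and let $\Phi$ be a class of $\pm1$-valued targets, with $+1$ standing for true. The error of a hypothesis $h$ is $\Pr(h\ne f)$ under the uniform distribution. Logarithms are to base 2.

Given a target $f$ and a rate function $\eta(x)$, the *noisy table* is $y(x)=f(x)\xi(x)$. The signs $\xi(x)$ are independent, are drawn once, and equal $-1$ with probability $\eta(x)$. Fix numbers

$$0<\beta\le\eta,\qquad \eta+\beta<1/2,\qquad \gamma=1-2\eta .$$

We speak of *$(\eta,\beta)$-noise* if $|\eta(x)-\eta|\le\beta$ for all $x$. The learner knows $\eta$ and $\beta$, but not the rate function.

An *SQ of order $r$* consists of a distribution $\mathbf Q$ on $X^r$ and a functional $G:X^r\times\{-1,1\}^r\to[-1,1]$. Its value is

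$$\mathbf QG=\mathbf E_{(x_1,\dots,x_r)\sim\mathbf Q}\,G(x_1,\dots,x_r,y(x_1),\dots,y(x_r)). \tag{2.1}$$

This is the quantity estimated by sampling tuples and asking the persistent oracle for their labels. An answer is *admissible* if it is within the tolerance $\tau$ of (2.1).

The *overlap* of $\mathbf Q$ is the probability that two independent draws from $\mathbf Q$ have a point in common. If each $x_i$ is uniform, as in the Harmonic Sieve, the overlap is at most $r^22^{-n}$. Some restriction on overlap is necessary, since an SQ concentrated on one point is a membership query.

A learner has *type $(r,\kappa,\tau)$* if its SQs have order $r$, overlap at most $\kappa$ and tolerance $\tau$. Lower orders are obtained by repeating points. The learner may be adaptive and randomized. It *learns $\Phi$ to error $\epsilon$* if it achieves that error with probability at least $1/2$, for every $f\in\Phi$, every $(\eta,\beta)$-noise, and every oracle giving admissible answers. The probability is over the noise and the learner's coins.

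**Lemma 2.1** *Suppose the labels $y(x)$ are independent; some of them may be constant. For an SQ of order $r$ and overlap at most $\kappa$, put $D=\mathbf QG-\mathbf E_y\mathbf QG$. Then for $a>0$ and even $t\ge2$,*

$$\Pr(|D|\ge a)\le 2e^{-a^2/(2r\kappa)},\qquad \mathbf E D^t\le 2(tr\kappa)^{t/2}. \tag{2.2}$$

PROOF. Let $\pi(x)$ be the probability that a draw from $\mathbf Q$ contains $x$. Changing $y(x)$ changes $\mathbf QG$ by at most $2\pi(x)$. The sum $\sum_x\pi(x)^2$ is the expected number of points common to two draws, so it is at most $r\kappa$. The bounded differences inequality [22] gives the tail estimate. Integrating it gives $\mathbf ED^t\le2(2r\kappa)^{t/2}(t/2)!\le 2(tr\kappa)^{t/2}$. □

Remark: Under a constant rate, the compensated queries of [15] have the noise-free values as their expectations. Up to scaling, that algorithm has at most $2^{\mathrm{poly}(n,s,1/\epsilon)}$ possible queries. By (2.2) and a union bound, for $s/\epsilon\le2^{cn}$ all their values are with high probability close to the noise-free ones. So for constant rate it is a learner of type $(2,\,4\cdot2^{-n},\,\mathrm{poly}(\epsilon/s))$ which makes polynomially many queries.

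## 3 Hidden sets, a general lower bound

For $B\subseteq X$, let $f_B$ be $-1$ on $B$ and $+1$ elsewhere. Let $R\ge2$ be an integer. An *$(R,\beta)$-hidden set* is a random pair $(B,g)$, with $B\subseteq X$ and $g:X\to\mathbb R$, such that:

(i) always, $|g(x)-1_B(x)|\le\beta$ for all $x$;

(ii) $\mathbf E\prod_{x\in S}g(x)=0$ for every $S\subseteq X$ with $1\le|S|\le R$.

**Theorem 3.1** *Let $(B,g)$ be an $(R,\beta)$-hidden set such that $f_B$ always belongs to $\Phi$, and suppose that*

$$M=\mathbf E|B|\ \ge\ \max\{400R/\gamma^2,\ 16\epsilon2^n/\gamma\}. \tag{3.1}$$

*Suppose a learner of type $(r,\kappa,\tau)$ learns $\Phi$ to error $\epsilon$ under $(\eta,\beta)$-noise, using at most $T$ SQs and at most $R/2$ membership queries to the noisy table. Then*

$$T\ \ge\ \epsilon\,2^{K-2}-1,\qquad K=\min\Big\{\frac R{2r},\ \frac{\tau^2}{4r\kappa}\Big\}. \tag{3.2}$$

In particular, $K=R/(2r)$ whenever $\kappa\le\tau^2/(2R)$.

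PROOF. We may assume $K\ge2$. Let $t$ be the largest even integer not exceeding $K$.

Draw $(B,g)$, and then draw the labels independently with

$$\Pr(y(x)=-1\mid B,g)=\eta+\gamma g(x).$$

Relative to $f_B$, the rate is $\eta+\gamma g(x)$ outside $B$ and $\eta+\gamma(1-g(x))$ on $B$. By (i) this is $(\eta,\beta)$-noise.

Let the *null law* be that of independent labels, each equal to $-1$ with probability $\eta$. By (ii), $\mathbf E\prod_{x\in S}(1[y(x)=-1]-\eta)=0$ for $1\le|S|\le R$. Hence every polynomial of degree at most $R$ in the labels has the same expectation under our law as under the null law.

Fix the learner's coins and define the *null run* as follows. Membership queries are answered from $y$. Each SQ is answered by the expectation of its value under the null law, conditioned on the labels read so far. If the learner tries to violate its type or its query bounds, we stop it with an arbitrary hypothesis. Let $H$ be the set on which the final hypothesis is $-1$. If $|H|\ge M/3$, we append a *test query* and answer it by the same rule. It asks for the fraction of labels in $H$ equal to $-1$, with tolerance $\gamma/8$. It has order 1 and overlap at most $3/M$.

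For $i\le T+1$, let $D_i$ be the error of the answer to the $i$th SQ, divided by its tolerance. Put $D_i=0$ if there is no such query. The query and its answer are determined by a decision tree of depth at most $R/2$ in the labels. Therefore $D_i^t$ is a polynomial of degree at most $R/2+rt\le R$, and its expectation can be computed under the null law.

Under that law, condition on the labels read before the query and apply Lemma 2.1. For the learner's queries, $tr\kappa/\tau^2\le1/4$. For the test query the corresponding ratio is at most $(R/2)(3/M)(64/\gamma^2)\le1/4$. Thus

$$\Pr(|D_i|>1)\le\mathbf ED_i^t\le2^{1-t}. \tag{3.3}$$

Now condition on the event $|B|\ge M/2$, which has probability at least $M/2^{n+1}\ge8\epsilon$. Given $(B,g)$, each label in $B$ is $-1$ with probability above $1/2$. By Hoeffding's inequality at least $(1/2-\gamma/8)|B|$ of them are $-1$, except with probability $e^{-\gamma^2M/64}<1/4$.

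Suppose this holds and the hypothesis of the null run has error at most $\epsilon$. Then $|H\triangle B|\le\gamma M/16\le\gamma|B|/8$. So $|H|\ge M/3$, and the value of the test query is at least

$$\frac{1/2-\gamma/4}{1+\gamma/8}\ \ge\ \eta+\frac{3\gamma}{16}.$$

Its answer is at most $\eta+3R/(2M)<\eta+\gamma/16$, which is not admissible.

Consider the oracle which gives the null answer whenever that is admissible, and the exact value otherwise. If all $|D_i|\le1$, the real run coincides with the null run. The learner succeeds with probability at least $1/2$ for each $(B,g)$, hence also under our conditioning. By (3.3),

$$\frac12\le\frac14+\frac{(T+1)2^{1-t}}{8\epsilon}.$$

So $T+1\ge\epsilon2^t\ge\epsilon2^{K-2}$. □

## 4 Decision trees, isolation of points

A decision tree *isolates* $x$ in $S$ if no other point of $S$ reaches the leaf of $x$.

**Theorem 4.1** *Let $n,R\ge2$, $\lambda=\lfloor\log n\rfloor+1$ and $k=\lceil\log R\rceil$. Let $w$ and $J\le n$ be positive integers with*

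$$wJ\ \ge\ 2^{17}\,n\lambda^3k^2. \tag{4.1}$$

*There exist a linear code $U\subseteq X$, defined by at most $J$ parity checks on at most $w$ variables each, and decision trees $\varphi_1,\dots,\varphi_J$ of depth at most $w$, with the following property. In every nonempty $S\subseteq U$ with $|S|\le R$, some $\varphi_j$ isolates some point.*

A direct union bound for random trees pays $n$ bits for each point of $S$. This is too much when the points are close together, because a shallow tree then has a fair chance of missing their differences. We therefore handle each scale of distance separately. The trees for a given scale see only a short linear sketch of the input, in which points at that scale are far apart. The sketches are of the kind used by Kushilevitz, Ostrovsky and Rabani [18].

A *scale* is one of the $\lambda$ powers of two $\sigma\le n$. A nonzero vector $v$ has scale $\sigma$ if its Hamming weight satisfies $\sigma\le|v|<2\sigma$.

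**Lemma 4.2** *For each scale $\sigma$ there is a linear map $E_\sigma:\mathbb F_2^n\to\mathbb F_2^{m_\sigma}$, with $m_\sigma=32\sigma\lambda$, such that each output bit depends on at most $2n/\sigma$ variables, and $|E_\sigma v|\ge m_\sigma/8$ for all $v$ of scale $\sigma$.*

PROOF. For each output bit, choose $\lceil n/\sigma\rceil$ independent uniform indices, keep each with probability $1/2$, and add the corresponding variables. On a fixed $v$ of scale $\sigma$, the bit is 1 with probability at least $(1-1/e)/2>0.3$. By Hoeffding's inequality, $|E_\sigma v|<m_\sigma/8$ has probability at most $e^{-1.9\sigma\lambda}$. There are at most $(n+1)^{2\sigma}\le4^{\sigma\lambda}$ such vectors, and $4<e^{1.9}$. □

A *$(k,d)$-tree* on $\{0,1\}^m$ has $k$ levels of internal nodes. Each internal node reads a $d$-tuple of coordinates, possibly with repetitions, and has one child for each outcome.

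**Lemma 4.3** *Let $m\ge2$, $k=\lceil\log R\rceil$ and $d\ge22\log(JkR^3)$. There are $(k,d)$-trees $\psi_1,\dots,\psi_J$ on $\{0,1\}^m$ with the following property. Let $|S|\le R$, let $E:S\to\{0,1\}^m$ be any map, and let $P_1,\dots,P_J$ be matchings on $S$. Suppose that for each $\{x,x'\}\in P_j$, the strings $E(x)$ and $E(x')$ are at distance at least $m/8$ and reach the same leaf of $\psi_j$. Then*

$$\sum_j|P_j|\ \le\ 264\,|S|\,km/d. \tag{4.2}$$

PROOF. Choose all coordinates at all nodes independently and uniformly. Call an internal node *bad for* $Y\subseteq\{0,1\}^m$ if two strings of $Y$, at distance at least $m/16$, reach it and pass to the same child.

Fix $Y$ of size $N$, with $1\le N\le R$. Reveal the tuples at the nodes reached by $Y$, one tree at a time and from the root down. There are at most $JkR$ such nodes. Given the past, each is bad with probability at most $R^2(15/16)^d\le R^22^{-d/11}$. Hence, for any $b>0$, the probability of at least $b$ bad nodes is at most

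$$(JkR^32^{-d/11})^{\lceil b\rceil}\le2^{-db/22}.$$

Take $b=44Nm/d$, and sum over $N$ and the at most $2^{Nm}$ choices of $Y$. The total is at most $\sum_{N\ge1}2^{-Nm}<1$. We can therefore fix the trees so that

(4.3) every $Y$ with $|Y|\le R$ has at most $44|Y|m/d$ bad nodes, in all trees together.

Now let $S$, $E$ and the matchings be given. Send each $x\in S$ down the trees according to $E(x)$. Call a child *heavy* if it receives more than half of the points of $S$ which reach its parent. A node has at most one heavy child.

The common path of a pair in $P_j$ starts with at most $2^k$ points and, after $k$ steps, ends with at least two. So it enters a heavy child at some step. Assign the pair to the parent of one such child, and let $e_u$ be the number of pairs assigned to the node $u$. These pairs are disjoint, and all of them lie in the heavy child of $u$.

Fix an integer $a\ge1$. Form independent subsets $S_1,S_2$ of $S$, each containing every point independently with probability $1/a$. Put $Y=E(S_1\cup S_2)$, and consider a node $u$ with $e_u\ge a$. With probability at least $1-1/e$, the set $S_1$ contains a point $z$ in the heavy child of $u$. By the triangle inequality, each pair assigned to $u$ has a member whose image is at distance at least $m/16$ from $E(z)$. With probability at least $1-1/e$, the set $S_2$ contains one of these members. Thus $u$ is bad for $Y$ with probability above $1/3$.

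Since $\mathbf E|Y|\le2|S|/a$, property (4.3) gives

$$\#\{u:e_u\ge a\}\le\frac{264\,|S|\,m}{da}.$$

Sum over $1\le a\le R/2$. The left sides add up to $\sum_ue_u=\sum_j|P_j|$, while $\sum_{a\le R/2}1/a\le\log R\le k$. □

PROOF OF THEOREM 4.1. Put $\Delta=J/(128\lambda)$. Call a scale *small* if $\sigma<\Delta$, and *large* otherwise.

For each small scale, cut each row of $E_\sigma$ into at most $1+2n/(\sigma w)$ parities of at most $w$ variables. Let $U$ be the set on which all these parities vanish. Their number is at most

$$\sum_{\sigma<\Delta}32\sigma\lambda\Big(1+\frac{2n}{\sigma w}\Big)\le64\Delta\lambda+\frac{64\lambda^2n}w\le J.$$

By Lemma 4.2, the difference of two distinct points of $U$ has a large scale.

For each large scale put $d_\sigma=\lfloor w\sigma/(2nk\lambda)\rfloor$. By (4.1), $d_\sigma\ge512\lambda k\ge22\log(JkR^3)$. Also $d_\sigma\ge w\sigma/(4nk\lambda)$, so

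$$m_\sigma/d_\sigma\le128\,nk\lambda^2/w. \tag{4.4}$$

Let $\psi_{\sigma,1},\dots,\psi_{\sigma,J}$ be the trees of Lemma 4.3 for $m_\sigma$ and $d_\sigma$. On input $x$, the tree $\varphi_j$ runs $\psi_{\sigma,j}$ on $E_\sigma x$ for every large $\sigma$. It obtains a bit of $E_\sigma x$ by reading the variables on which that bit depends. Its depth is at most $\sum_\sigma kd_\sigma\cdot2n/\sigma\le w$.

Suppose no tree isolates a point of $S$. Then every occupied leaf of $\varphi_j$ holds at least two points of $S$. Pairing points within leaves gives a matching with at least $|S|/3$ pairs. Sort the pairs of all $J$ matchings by the scale of their difference. For each large $\sigma$, the pairs of that scale satisfy the hypothesis of Lemma 4.3 with $E=E_\sigma$. From (4.2) and (4.4),

$$\frac{J|S|}3\le\lambda\cdot264\,|S|\,k\cdot\frac{128\,nk\lambda^2}w .$$

That is, $wJ\le101376\,n\lambda^3k^2$, contrary to (4.1). □

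## 5 Applications

We now construct hidden sets for two classes learned by the Harmonic Sieve. We then check that the range obtained for DNF is nearly the largest possible.

### 5.1 A lower bound for DNF

**Theorem 5.1** *Fix $\eta$ and $\beta$. There is a constant $C$ such that the following holds for all $n,R\ge2$ and $2\le s,1/\epsilon\le2^{n/2}$ satisfying*

$$\log s\cdot\log(1/\epsilon)\ge C\,n\log^3n\,\log^2R.$$

*A learner of type $(r,\kappa,\tau)$ which learns $s$-term DNF to error $\epsilon$ under $(\eta,\beta)$-noise, with at most $R/2$ additional membership queries, obeys the lower bound (3.2).*

PROOF. The hypotheses force $n\ge C$ and $\log R\le\sqrt n$. They also force both $\log s$ and $\log(1/\epsilon)$ to exceed $C\log^3n$. Put

$$q=\lceil1/\beta\rceil+1,\qquad w=\Big\lfloor\log\frac s{2n}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log(\gamma/(16\epsilon))}{\log(2q)}\Big\rfloor .$$

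For $C$ large, $J\le n$ and (4.1) holds. Take $U$ and $\varphi_1,\dots,\varphi_J$ from Theorem 4.1.

Mark each leaf of each tree independently with probability $1/q$. Give a marked leaf the value $1$ and an unmarked leaf the value $-1/(q-1)$, so that each value has mean zero. Let $a_j(x)$ be the value of the leaf reached by $x$ in $\varphi_j$. Define

$$B=\{x\in U:\text{all $J$ leaves reached by $x$ are marked}\},\qquad g(x)=1_U(x)\prod_{j=1}^Ja_j(x).$$

On $B$ we have $g=1$, and elsewhere $|g|\le1/(q-1)\le\beta$. This is (i).

For (ii), the product over $S$ is zero unless $S\subseteq U$. In that case some leaf is reached by exactly one point of $S$. Its value occurs exactly once in the product and is independent of the other factors. So the expectation is zero.

A point lies outside $B$ exactly when it violates a parity check or reaches an unmarked leaf. Hence $f_B$ is a DNF with at most $2J2^w\le s$ terms. Finally,

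$$\mathbf E|B|\ge2^{n-J}q^{-J}\ge16\epsilon2^n/\gamma\ge2^{n/2}\ge400R/\gamma^2$$

for $C$ large. Theorem 3.1 applies. □

To read the bound, take $\epsilon=1/s$. Consider learners with tolerance $s^{-O(1)}$ and overlap $s^{-\omega(1)}$, as the sampling method of [15] requires. Since $R\le s$, we have $K=R/(2r)$ for large $n$.

If $s\ge2^{\sqrt n\log^3n}$, we can take $R=n^{\Omega(\sqrt{\log n})}$. Every learner whose order is polynomial in $n$ then needs $\exp(n^{\omega(1)})$ queries.

If $s=\lceil2^{n^{1/2+\delta}}\rceil$ for a fixed $0<\delta<1/2$, we can take $\log R=\Omega(n^\delta/\log^{3/2}n)$. Every learner of order at most $\sqrt R$ then needs

$$\exp\exp\big(\Omega(n^\delta/\log^{3/2}n)\big)$$

queries. Under a constant rate, $\mathrm{poly}(s)$ queries of order two learn the same class to the same error.

### 5.2 A lower bound for majorities of parities

The Harmonic Sieve also learns majority votes of polynomially many parities, where repetitions and negations are allowed [14]. The analysis in [15] extends to this class, since it uses only the existence of weakly correlated parities and a count of the targets. Here a variable rate defeats statistical learners at polynomial size, even if it is known to inverse polynomial precision.

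**Theorem 5.2** *Fix $\eta$, and let $R\ge2$ and $1/\beta$ be bounded by polynomials in $n$. There is $m=O((Rn)^4/\beta^2)$ such that the following holds for large $n$. A learner of type $(r,\kappa,\tau)$ which learns majorities of $O(m^5)$ parities to error $\epsilon=\gamma/(32\sqrt m)$ under $(\eta,\beta)$-noise, with at most $R/2$ additional membership queries, obeys (3.2).*

PROOF. Put $d=Rn$, $\ell=\lceil3d/\beta\rceil$ and $m=4(d\ell)^2$. Let $\mathbb F$ be a field of characteristic two with $m\le|\mathbb F|<2m$, and let $\alpha_1,\dots,\alpha_m$ be distinct elements of $\mathbb F$. Choose independent uniformly random tables $t_1,\dots,t_m:\mathbb F\to\{0,1\}$, and set

$$z_j(x)=t_j\Big(\sum_{i=1}^nx_i\alpha_j^{i-1}\Big),\qquad Z(x)=\sum_{j=1}^mz_j(x)-\frac m2,\qquad B=\{x:Z(x)=0\}.$$

Two distinct points read the same entry in at most $n-1$ of the tables.

The Fourier coefficients of $t_j$ are multiples of $1/|\mathbb F|$, and by Parseval's identity their absolute values sum to at most $|\mathbb F|^{1/2}$. The argument of $t_j$ is $\mathbb F_2$-linear in $x$. So $|\mathbb F|Z$ is an integer combination of parities with total weight $O(m^{5/2})$. Consequently $f_B$, which is the sign of $|\mathbb F|^2(2Z^2-1)$, is a majority of $O(m^5)$ parities.

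To define $g$, let $\omega(i)=\max(0,\ell-|i|)/\ell^2$ for $i\in\mathbb Z$. Its Fourier transform $\hat\omega$ is a normalized Fejér kernel, with values in $[0,1]$, with $\hat\omega(0)=1$, and with average $1/\ell$. Let $\delta_0$ be the unit mass at zero, and let $\nu$ be the $d$-fold convolution of $\delta_0-\omega$. Then $\nu$ is supported on $|i|<d\ell$. The transform of $\delta_0-\nu$ is $1-(1-\hat\omega)^d$, which lies between $0$ and $d\hat\omega$. Moreover, $\hat\nu$ vanishes to order at least $d$ at zero. Therefore

$$|\nu(i)-\delta_0(i)|\le d/\ell\quad\text{for all }i,\qquad \sum_i\nu(i)p(i)=0\quad\text{if }\deg p<d. \tag{5.1}$$

Write $b(i)=\Pr(Z(x)=i)=2^{-m}\binom m{m/2+i}$, and put

$$g(x)=\nu(Z(x))\,\frac{b(0)}{b(Z(x))}.$$

For $0\le i<d\ell$,

$$\frac{b(0)}{b(\pm i)}=\prod_{j=1}^i\frac{m/2+j}{m/2-i+j}\le\exp\Big(\frac{i^2}{m/2-i}\Big)<3.$$

Together with (5.1) this gives (i).

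For (ii), take $x\in S$ and condition on all entries read by the other points of $S$. This determines $g$ at those points, and fixes fewer than $d$ of the bits $z_j(x)$. Let $A$ be the event that these bits have their given values. The hypergeometric probability $\Pr(A\mid Z(x)=i)$ is a polynomial $p(i)$ of degree less than $d$. Hence

$$\mathbf E[g(x)1_A]=b(0)\sum_i\nu(i)p(i)=0,$$

and (ii) follows.

Finally, $\mathbf E|B|=b(0)2^n\ge2^n/\sqrt{2m}$, which gives (3.1) for large $n$. □

For example, given any polynomial order $r$, take $R=2rn$. A learner with tolerance at least $2^{-n/4}$, whose query points are individually uniform, then needs $2^{\Omega(n)}$ queries.

### 5.3 DNF below the threshold

We include the following upper bound to show that (1.1) is nearly sharp. It combines a local vote with two known ideas. Kalai, Kanade and Mansour [16] showed that DNF can be learned with queries despite one-sided errors. Feldman [8] learns DNF by constructing a bounded function with nearly the right Fourier coefficients.

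**Proposition 5.3** *For each $\eta_0<1/2$ there is $c>0$ with the following property. If $\epsilon\le1/2$ and $\log(s/\epsilon)\log(1/\epsilon)\le cn$, then $s$-term DNF can be learned to error $\epsilon$ with membership queries, with probability at least $0.9$ and in time $\mathrm{poly}(n,s,1/\epsilon)$, under every rate function bounded by $\eta_0$. The algorithm can be cast as a learner of type $(2n,\,4n^22^{-n},\,\mathrm{poly}(\epsilon/s))$.*

PROOF. In this proof truth values are $0$ and $1$. Put $\theta=(1-2\eta_0)/4$ and $w=\lceil\log(1000s/(\theta\epsilon))\rceil$. Let $f'$ consist of the terms of $f$ of width at most $w$, so that $\Pr(f\ne f')\le\theta\epsilon/1000$. For $c$ small, $w\le\theta n$.

Let $F(x)$ be the majority of the noisy labels at the $n$ neighbors of $x$. If $f$ takes one value at all but $\theta n$ of these neighbors, then by Hoeffding's inequality $F(x)$ takes that value except with probability $\rho=e^{-2\theta^2n}$. This applies, with the value 1, at every point satisfying a term of $f'$.

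Håstad's switching lemma [13] states that if each variable of a width-$w$ DNF is left free with probability $p$, and otherwise set at random, the result has decision tree depth at least $a$ with probability at most $(5pw)^a$. Take $p=1/(10w)$, and set the other variables according to a uniform $x$. The depth is at least the number of free coordinates to which $f'$ is sensitive at $x$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So the fraction of points at which $f'$ has sensitivity above $\theta n/2$ is at most $4\cdot2^{-\theta n/(20w)}$.

By Markov's inequality, at most an $\epsilon/500$ fraction of points have more than $\theta n/2$ neighbors at which $f\ne f'$. Let $A$ range over the terms of $f'$, and put

$$N=\Pr_x(F\ne f')+2\sum_A\mathbf E_x[A(1-F)].$$

The expectation of $N$ over the noise is at most $(2s+1)\rho+4\cdot2^{-\theta n/(20w)}+\epsilon/500$. This is below $\epsilon/100$ for $c$ small. Hence $N\le\epsilon/5$ with probability at least $0.95$.

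Put $\zeta=\epsilon/(30s)$. We construct $u:X\to[0,1]$ such that all Fourier coefficients of $F-u$ have magnitude at most $\zeta$. We use the Weak Parity algorithm [11], in the form given in [15, Section 5.3]. Given query access to a function into $[-1,1]$, it lists all coefficients of magnitude at least $\zeta$ and none below $\zeta/\sqrt2$, in polynomial time and with high probability.

Start with $u=0$. While the list for $F-u$ contains a parity $\chi$, add $\pm(\zeta/2)\chi$ to $u$, using the sign of the coefficient, and clip the result to $[0,1]$. Each step lowers $\mathbf E(F-u)^2$ by at least $\zeta^2/4$, so there are at most $4/\zeta^2$ steps. The total probability of a sampling failure can be kept below $0.05$.

The absolute Fourier coefficients of a term sum to 1. Thus $\mathbf E[A(1-u)]\le\mathbf E[A(1-F)]+\zeta$ for each term $A$, and

$$\mathbf E|u-f'|=\mathbf Eu-\mathbf Ef'+2\,\mathbf E[f'(1-u)]\le N+(2s+1)\zeta\le0.3\,\epsilon .$$

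Rounding $u$ at $1/2$ gives error at most $\epsilon$ with respect to $f$.

The algorithm accesses $F$ only through SQs of order at most two, with individually uniform points. These are SQs of order $2n$ on the noisy table, again with individually uniform points. □

### 5.4 Scope of the bounds

For $\epsilon=1/s$, the transition for statistical learners of polynomial order lies between $\log s=c\sqrt n$ and $\log s=\sqrt n\log^3n$. We have not determined the logarithmic factor. Both lower bounds concern an error $\epsilon$ much smaller than $\beta$, and say nothing about error comparable to $\beta$.

Theorem 5.1 is consistent with the quasi-polynomial agnostic learners for DNF, such as that of Gheorghiu [10]. In the range (1.1) their cost bounds exceed $2^n$. Moreover, a hypothesis which fits one fixed noisy table need not approximate the target.

Finally, bounded independence does not by itself imply computational hardness; see [1] for easy noisy parity problems on expanders, and [20] for its use against restricted distinguishers. We leave open whether a polynomial time algorithm which is not statistical can learn DNF beyond the threshold.
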